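\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\mean}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title[Efficiency bounds for eigenfunction estimators]{Sharp efficiency bounds for eigenfunction estimators of the index of a Bessel process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much Fisher information is lost when the index $\vartheta>-\frac12$ of a stationary modified Bessel process is estimated by a martingale estimating function built from $N$ eigenfunctions with optimal state dependent weights. The speed of mean reversion $\alpha$ is known and the observations have spacing $\Delta$. For the first $N$ eigenfunctions the loss is equivalent to $\frac{\Gamma(\vartheta+1)}{\vartheta+1}\big((1-e^{-2\alpha\Delta})/N\big)^{\vartheta+1}$ as $N\to\infty$. This customary choice is not the best one. For large $N$ the smallest loss over all sets of $N$ eigenfunctions has the exact order $\big(N+N^2/(e^{2\alpha\Delta}-1)\big)^{-(\vartheta+1)}$, and an explicit sparse set attains this order. Both results are uniform in $\Delta$. For $\vartheta<0$ it follows that no bounded number of eigenfunctions becomes efficient as $\Delta\to0$.
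\end{abstract}

\maketitle

\section{Introduction}
Every eigenfunction of the generator of a diffusion yields an explicit martingale of the discretely observed process. Kessler and S\o rensen \cite{KS} combined finitely many of them into martingale estimating functions in the sense of \cite{BS} and determined the weights which are optimal in the sense of Godambe and Heyde \cite{GH}. For Pearson diffusions these weights are explicit, cf.\ \cite{FS}. The optimal estimating function is a projection of the score, so it approaches efficiency when the functions used exhaust a complete system. We refer to \cite{So12} for this theory and to \cite{Me} for a comparison of polynomial with other estimating functions. Completeness does not tell us how many eigenfunctions are needed, or which ones should be taken.

We answer both questions for the index $\vartheta>-\frac12$ of the stationary modified Bessel process
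\begin{align}\label{eq:sde}
\diff X_t=\diff B_t+\Big[\Big(\vartheta+\frac12\Big)\frac1{X_t}-\alpha X_t\Big]\diff t ,
\end{align}
where $B$ is a Brownian motion, $\alpha>0$ is known and the observation times are $0,\Delta,\dots,n\Delta$. The square of $X$ is a Cox Ingersoll Ross process. Hufnagel and Woerner \cite{HW} showed that estimators based on the first eigenfunction have an asymptotic variance of at least $\vartheta+1$. They also showed that two eigenfunctions reduce it to $2(\vartheta+1)(\vartheta+2)/(2\vartheta+5)$ in the limit $\alpha\Delta\to\infty$. Our aim is to find the limit of such improvements.

Let $\cI$ be the Fisher information of one transition. Let $1/J(S)$ be the smallest asymptotic variance attainable with the eigenfunctions indexed by a finite set $S\subset\mathbb N$, where the weights may depend on the preceding observation. For the first $N$ eigenfunctions we obtain, uniformly in $\Delta>0$,
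\begin{align}\label{eq:intro1}
\cI-J(\{1,\dots,N\})\sim\frac{\Gamma(\vartheta+1)}{\vartheta+1}\Big(\frac{1-e^{-2\alpha\Delta}}{N}\Big)^{\vartheta+1},\qquad N\to\infty .
\end{align}
If the weights do not depend on the state, the first $N$ eigenfunctions are the best ones. Our main result shows that this fails for the optimal weights. For all $N\ge N_0(\vartheta)$ and all $\Delta>0$,
\begin{align}\label{eq:intro2}
\inf_{|S|\le N}\big(\cI-J(S)\big)\asymp\Big(N+\frac{N^2}{e^{2\alpha\Delta}-1}\Big)^{-(\vartheta+1)},
\end{align}
with constants depending only on $\vartheta$. Thus for fixed $\Delta$ a suitable choice of eigenfunctions doubles the exponent in \eqref{eq:intro1}, and no choice does better. The order \eqref{eq:intro2} is attained by an explicit set of cubically growing indices which does not depend on $\vartheta$.

The uniformity in $\Delta$ has a consequence for frequent observations. In regular models a single, properly weighted function suffices to estimate a drift parameter efficiently as $\Delta\to0$, cf.\ \cite{Ja,So24}. For $-\frac12<\vartheta<0$ we find that the efficiency of any bounded number of eigenfunctions stays away from one.

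To our knowledge neither \eqref{eq:intro1} nor either half of \eqref{eq:intro2} was known. The proofs reduce the problem to approximating the logarithm by Laguerre polynomials. Truncated Laguerre series of functions with logarithmic singularities are well understood in the Laguerre weight, see e.g.\ \cite{ZLX}. Here the weight is the transition density. In this weight the polynomials are not orthogonal, which makes a sparse choice profitable. The lower bound combines Watson's product formula \cite{Wa} with a dimension count in the spirit of Landau's density theorems \cite{La}.

Section 2 provides the required facts on the transition law and the eigenfunctions. In Section 3 we express the loss of information as an approximation error, and in Section 4 we prove \eqref{eq:intro1}. Sections 5 and 6 contain the lower and the upper bound in \eqref{eq:intro2}.

\section{Basic results on the transition law and the eigenfunctions}
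Throughout, $X$ is the stationary solution of \eqref{eq:sde}, instantaneously reflected at zero if $\vartheta<0$. We put
\begin{align*}
a:=\vartheta+1>\tfrac12,\qquad \rho:=e^{-2\alpha\Delta},\qquad \eps:=1-\rho,\qquad \tau:=\eps/\rho=e^{2\alpha\Delta}-1,
\end{align*}
so that $1/\eps=1+1/\tau$. Positive constants $c,C$ may change from line to line. They depend only on $\vartheta$ and on the auxiliary parameters $j,m,\delta$ where these occur. The same holds for the threshold implicit in ``$N$ large''. In particular, none of them depends on $\alpha$ or $\Delta$.

Let $\mu(\mathrm du):=u^{a-1}e^{-u}\diff u/\Gamma(a)$ and, for $\lambda\ge0$,
\begin{align*}
\nu_\lambda(\mathrm dz):=e^{-\lambda}F_a(\lambda z)\,\mu(\mathrm dz),\qquad F_a(t):=\sum_{n\ge0}\frac{t^n}{n!\,(a)_n}.
\end{align*}
This is the noncentral gamma law. We describe one transition by
\begin{align*}
V:=\alpha X_0^2,\quad U:=\alpha X_\Delta^2,\quad W:=V/\eps,\quad Z:=U/\eps,\quad \Lambda:=V/\tau=\rho W .
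\end{align*}
It is classical that $V$ has law $\mu$ and that $Z$ has law $\nu_\Lambda$ given $V$. Equivalently, $(V,U)$ has the density
\begin{align}\label{eq:q}
q(v,u)=\eps^{-a}e^{-(u+v)/\tau}F_a\Big(\frac{uv}{\eps\tau}\Big)
\end{align}
with respect to $\mu\otimes\mu$. Since $q>0$, the sampled chain is ergodic. By symmetry, $W$ has law $\nu_{U/\tau}$ given $U$. With $\psi:=\Gamma'/\Gamma$, the score of the transition is $s:=s_\Lambda(Z)$, where
\begin{align*}
s_\lambda(z):=-\ell(z)+R(\lambda z),\qquad \ell(z):=\psi(a)-\log z,\qquad R(t):=\partial_a\log F_a(t),
\end{align*}
and $\cI=\mean s^2$.

\begin{lemma}\label{lem:nu}
Let $\lambda\ge0$ and $j,m\in\mathbb N$.
\begin{itemize}
\item[(i)] For $0<\delta\le1$, $\kappa:=1+\delta\lambda$ and measurable $f\ge0$,
$$\int f\diff\nu_\lambda\le e^{1/\delta}\kappa^a\int f(\kappa u)\,\mu(\mathrm du).$$
\item[(ii)] $\int(z-\lambda)^{2m}\diff\nu_\lambda\le C(1+\lambda)^m$ and $\int(1+z)^{\pm m}\diff\nu_\lambda\le C(1+\lambda)^{\pm m}$.
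\item[(iii)] $|R^{(j)}(t)|\le C(1+t)^{-j}$ and $|R(t)|\le C\log(1+t)$ for $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof:]
(i) As $a>\frac12$, we have $F_a(t)\le F_{1/2}(t)=\cosh(2\sqrt t)$. The Lebesgue density of $\nu_\lambda$ is therefore at most $z^{a-1}e^{-(\sqrt z-\sqrt\lambda)^2}/\Gamma(a)$. The Cauchy--Schwarz inequality gives $z\le\kappa\big((\sqrt z-\sqrt\lambda)^2+1/\delta\big)$, and we substitute $z=\kappa u$.

(ii) The $j$th cumulant of $\nu_\lambda$ is $(j-1)!\,(a+j\lambda)$. A central moment of order $2m$ is a sum of products of at most $m$ cumulants. This gives the first bound and the bound for the positive power. By Markov's inequality, $\{|z-\lambda|>(1+\lambda)/2\}$ has mass at most $C(1+\lambda)^{-m}$, which gives the bound for the negative power.

(iii) We have $F_a(t)=\Gamma(a)t^{-\vartheta/2}I_\vartheta(2\sqrt t)$ with the modified Bessel function $I_\vartheta$. The function $Q(\theta,t):=\sqrt{4\pi}\,t^{1/4}e^{-2\sqrt t}I_\theta(2\sqrt t)$ tends to $1$ as $|t|\to\infty$ in $\operatorname{Re}t>0$, uniformly for complex $\theta$ with $|\theta-\vartheta|\le1$, cf.\ \cite[Section 10.40]{NIST}. So $\log Q$ is bounded and holomorphic there for large $|t|$. Since
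$$R(t)=\psi(a)-\tfrac12\log t+\partial_\theta\log Q(\vartheta,t),$$
Cauchy's estimates give the first bound for large $t$. Finally, $R$ is smooth on $[0,\infty)$ and $R(0)=0$.
\end{proof}

The eigenfunctions of the generator of $X$ are $x\mapsto\phi_k(\alpha x^2)$, $k\in\mathbb N_0$, where
\begin{align}\label{eq:phi}
\phi_k(u):=\sum_{n=0}^k\binom kn\frac{(-u)^n}{(a)_n},\qquad \mean(\phi_k(U)\,|\,V)=\rho^k\phi_k(V).
\end{align}
Let $\pi_k:=(a)_k/k!\sim k^{a-1}/\Gamma(a)$. Then $\pi_k\phi_k$ is the Laguerre polynomial $L_k^{\vartheta}$, and the $\phi_k$ form an orthogonal basis of $L^2(\mu)$ with $\|\phi_k\|^2=1/\pi_k$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ always refer to $L^2(\mu)$. By the Chu--Vandermonde identity, the mean of $\phi_k$ under the gamma law of shape $a+h$ is $(-h)_k/(a)_k$. Differentiation at $h=0$ gives the classical expansion
\begin{align}\label{eq:log}
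\langle\ell,\phi_k\rangle=\frac1{k\pi_k}\quad(k\ge1),\qquad \ell=\sum_{k\ge1}\frac{\phi_k}{k}\quad\text{in }L^2(\mu).
\end{align}

We write $\phi_{k,m}$, $\pi_{k,m}$, $\mu_m$ for the objects with $a+m$ in place of $a$, and $\nabla c_k:=c_{k+1}-c_k$ for differences in the index. For finitely supported sequences $(c_k)$ we have
\begin{align}
\int\Big(\sum_kc_k\pi_k\phi_k\Big)^2u^m\diff\mu&=(a)_m\sum_k(\nabla^mc_k)^2\,\pi_{k,m},\label{eq:plus}\\
\int\Big(\sum_kc_k\nabla^m\phi_k\Big)^2u^{-m}\diff\mu&=\frac1{(a)_m}\sum_k\frac{c_k^2}{\pi_{k,m}}.\label{eq:minus}
\end{align}
Both are Parseval's identity for $\mu_m=u^m\mu/(a)_m$. For \eqref{eq:plus}, which is familiar from the theory of Laguerre multipliers, we sum by parts $m$ times using $L_k^\vartheta=L_k^{\vartheta+1}-L_{k-1}^{\vartheta+1}$. For \eqref{eq:minus} we read off $\nabla^m\phi_k=(-u)^m\phi_{k,m}/(a)_m$ from \eqref{eq:phi}.

For each $0<\delta\le\frac12$ we fix a smooth function $\chi:[0,\infty)\to[0,1]$ which vanishes on $[0,1-\delta]$ and equals $1$ on $[1,\infty)$. For real $K\ge1$ let
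\begin{align*}
r_K:=\sum_{k\ge1}\chi(k/K)\frac{\phi_k}k .
\end{align*}
Then $\ell-r_K$ is a polynomial of degree less than $K$. The next lemma shows that $r_K$ is concentrated at distance of order $1/K$ from the origin.

\begin{lemma}\label{lem:tail}
For $m\in\mathbb N_0$ and $K\ge1$ we have $\int r_K^2u^m\diff\mu\le CK^{-a-m}$.
\end{lemma}
\begin{proof}[Proof:]
For $L\ge K$ we have the finite sum $r_K-r_L=\sum c_k\pi_k\phi_k$, where $c_0=0$ and
$$c_k=\big(\chi(k/K)-\chi(k/L)\big)\mathrm B(k,a),\qquad k\ge1,$$
with the beta function $\mathrm B$. The $j$th differences of the first factor are bounded by $Ck^{-j}$, and $|\nabla^j\mathrm B(k,a)|=\mathrm B(k,a+j)\le Ck^{-a-j}$. By the product rule, $|\nabla^mc_k|\le C(k+1)^{-a-m}$. Moreover, $\nabla^mc_k=0$ if $k+m\le K/2$. Hence \eqref{eq:plus} gives $\int(r_K-r_L)^2u^m\diff\mu\le CK^{-a-m}$. As $r_L\to0$ in $L^2(\mu)$, Fatou's lemma along a subsequence completes the proof.
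\end{proof}

\section{The loss of information of a set of eigenfunctions}
For a finite nonempty set $S\subset\mathbb N$ and $U_i:=\alpha X_{i\Delta}^2$ we consider
\begin{align}\label{eq:G}
G_n(\vartheta):=\sum_{i=1}^n\sum_{k\in S}\beta_k(U_{i-1},\vartheta)\big(\phi_k(U_i)-\rho^k\phi_k(U_{i-1})\big).
\end{align}
The weights are continuously differentiable in $\vartheta$, and $\beta_k$ and $\partial_\vartheta\beta_k$ are bounded by a polynomial in the state, locally uniformly in $\vartheta$. Let $M_k:=\phi_k(U)-\rho^k\phi_k(V)$ and $g:=\sum_{k\in S}\beta_k(V,\vartheta)M_k$. If $\mean\,\partial_\vartheta g\neq0$, the standard theory for ergodic observations provides a consistent sequence of roots $\widehat\vartheta_n$ of $G_n$ with
\begin{align*}
\sqrt n(\widehat\vartheta_n-\vartheta)\to N\Big(0,\frac{\mean g^2}{(\mean\,\partial_\vartheta g)^2}\Big)
\end{align*}
in distribution, cf.\ \cite[Theorem 4.3]{KS} and \cite[Section 1.3.1]{So12}.

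Suppose first that the weights depend only on $\vartheta$. By \eqref{eq:phi} the $M_k$ are uncorrelated with variances $(1-\rho^{2k})/\pi_k$. Differentiating $\int\phi_k\diff\mu=0$ and using \eqref{eq:log}, we get $\mean\,\partial_\vartheta M_k=(1-\rho^k)/(k\pi_k)$. By the Cauchy--Schwarz inequality, the largest reciprocal variance in this class is
\begin{align}\label{eq:const}
\sum_{k\in S}\frac{\tanh(k\alpha\Delta)}{k^2\pi_k}.
\end{align}
For $S=\{1,2\}$ and $\alpha\Delta\to\infty$ we recover the value of \cite{HW}. Both $\tanh(k\alpha\Delta)/k$ and $1/(k\pi_k)$ decrease in $k$, so for such weights the first $N$ eigenfunctions are the best choice.

We now recall the optimal weights in the full class. Differentiating $\mean(g\,|\,V)=0$ gives $\mean(\partial_\vartheta g\,|\,V)=-\mean(gs\,|\,V)$. So the variance is minimised by the projection $g^*$ of $s$ onto the span of the $M_k$, $k\in S$, taken conditionally on $V$. The minimum is $1/J(S)$ with $J(S):=\mean (g^*)^2$. The weights of $g^*$ solve
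$$\sum_{l\in S}\mean(M_kM_l\,|\,V)\,\beta_l=-\mean(\partial_\vartheta M_k\,|\,V),\qquad k\in S.$$
The matrix is positive definite, so they are rational functions of $(v,\vartheta)$ without poles in $v\ge0$, $\vartheta>-\frac12$. A continuous semialgebraic function on a closed semialgebraic set is polynomially bounded \cite[Proposition 2.6.2]{BCR}. Hence these weights are admissible, and the variance $1/J(S)$ is attained.

Let $\cE_S$ be the span of $1$ and the $\phi_k$, $k\in S$. For a function $Y$ of $(V,U)$ we denote by $d_S(Y)$ its conditional distance from $\cE_S$, that is, on $\{V=v\}$,
$$d_S(Y)^2:=\min_{P\in\cE_S}\mean\big((Y-P(U))^2\,|\,V=v\big).$$
Since $\mean(s\,|\,V)=0$, the loss of information is
\begin{align*}
D(S):=\cI-J(S)=\mean\, d_S(s)^2 .
\end{align*}
It decreases when $S$ is enlarged. We show next that only the logarithm in the score matters, and only on the event
$$A:=\{1+W\le N^{1/10}\}.$$
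The density of $W$ is $\eps^aw^{a-1}e^{-\eps w}/\Gamma(a)$. Therefore
\begin{align}\label{eq:A}
\prob(A)\le C\eps^aN^{a/10},\qquad \mean\big(e^{-\Lambda}f(W)\big)=\eps^a\int f\diff\mu
\end{align}
for $f\ge0$. From $1+w\le(1+\rho w)(1+\eps w)$ we also obtain
\begin{align}\label{eq:W}
\mean\big((1+\Lambda)^{-m}f(W)\big)\le C\eps^a\int_0^\infty f(w)\frac{w^{a-1}}{(1+w)^{m}}\diff w .
\end{align}

\begin{lemma}\label{lem:red}
Let $N$ be large and $S\supset\{1,\dots,N\}$. Then $\widetilde D(S):=\mean\big(d_S(\ell(U))^2\mathbf 1_A\big)$ satisfies
$$\Big|D(S)^{1/2}-\widetilde D(S)^{1/2}\Big|\le\frac CN\Big(\frac{\eps}{N^2}\Big)^{a/2}\le\frac CN\Big(N+\frac{N^2}\tau\Big)^{-a/2}.$$
\end{lemma}
\begin{proof}[Proof:]
Let $m\in\mathbb N$, $N\ge m$ and $\kappa:=1+\lambda$.

\textbf{Step 1:} We show that
\begin{align}\label{eq:taylor}
\min_{\deg P<m}\int(s_\lambda-P)^2\diff\nu_\lambda\le C(1+\lambda)^{-m}.
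\end{align}
Lemma \ref{lem:nu}(iii) gives $|s_\lambda(\kappa u)|\le C(1+|\log u|+\log\kappa)$, so $\int s_\lambda^4\diff\nu_\lambda\le C\kappa^{a+1}$ by part (i). This settles $\lambda\le1$. For $\lambda>1$ let $P$ be the Taylor polynomial of $s_\lambda$ of degree $m-1$ at $z=\lambda$. By part (iii), $|s_\lambda^{(j)}(z)|\le Cz^{-j}$ for $j\ge1$. On $\{z\ge\lambda/2\}$ we thus have $|s_\lambda-P|\le C\lambda^{-m}|z-\lambda|^m$, and this set contributes at most $C\lambda^{-m}$ by part (ii). On $\{z<\lambda/2\}$ we have $|P|\le C(1+\log\lambda)$. By part (ii) the mass of this set decays faster than any power of $\lambda$. The Cauchy--Schwarz inequality and the fourth moment bound now give \eqref{eq:taylor}.

\textbf{Step 2:} Let $f(u):=R(\lambda\kappa u)$, so that $|f^{(m)}|\le C\kappa^{2m}$. By Rodrigues' formula, the density of $\phi_k\mu$ is the $m$th derivative of the density of $\phi_{k-m,m}\,\mu_m$ for $k\ge m$. Integration by parts gives $\langle f,\phi_k\rangle=(-1)^m\int f^{(m)}\phi_{k-m,m}\diff\mu_m$. By Bessel's inequality,
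$$\sum_{k>N}\pi_k\langle f,\phi_k\rangle^2\le\sup_{k>N}\frac{\pi_k}{\pi_{k-m,m}}\int(f^{(m)})^2\diff\mu_m\le C\kappa^{4m}N^{-m}.$$
Together with Lemma \ref{lem:nu}(i) this yields
\begin{align}\label{eq:smooth}
\min_{\deg P\le N}\int\big(R(\lambda z)-P(z)\big)^2\nu_\lambda(\mathrm dz)\le C\kappa^{a+4m}N^{-m}.
\end{align}

\textbf{Step 3:} We have $s=-\ell(U)-\log\eps+R(\Lambda Z)$, and $\cE_S$ contains all polynomials of degree at most $N$. By the triangle inequality,
$$\big|D(S)^{1/2}-\widetilde D(S)^{1/2}\big|^2\le\mean\big(d_S(s)^2\mathbf 1_{A^c}\big)+\mean\big(d_S(R(\Lambda Z))^2\mathbf 1_A\big).$$
For $m>a$ the first term is at most $C\eps^aN^{-(m-a)/10}$ by \eqref{eq:taylor} and \eqref{eq:W}. On $A$ we have $1+\Lambda\le N^{1/10}$, so the second term is at most $C\eps^aN^{a/5-3m/5}$ by \eqref{eq:smooth} and \eqref{eq:A}. Taking $m\ge21a+20$ proves the first inequality. The second follows from $1/\eps=1+1/\tau$.
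\end{proof}

\section{Estimator based on the first $N$ eigenfunctions}
For the customary choice of eigenfunctions we can determine the loss together with its constant.

\begin{theorem}\label{thm:first}
For every $\vartheta>-\frac12$,
$$\lim_{N\to\infty}\ \sup_{\alpha,\Delta>0}\ \left|\Big(\frac N{1-e^{-2\alpha\Delta}}\Big)^{\vartheta+1}D(\{1,\dots,N\})-\frac{\Gamma(\vartheta+1)}{\vartheta+1}\right|=0 .$$
\end{theorem}
\begin{proof}[Proof:]
Let $S=\{1,\dots,N\}$. By Lemma \ref{lem:red} we may replace $D$ by $\widetilde D$. The space $\cE_S$ is invariant under rescaling of the argument, and rescaling changes $\ell$ only by a constant. Hence $d_S(\ell(U))^2=e_N(\Lambda)$, where
$$e_N(\lambda):=\min_{\deg P\le N}\int(\ell-P)^2\diff\nu_\lambda .$$
We will use that
\begin{align}\label{eq:sum}
\sum_{k>N}\frac1{k^2\pi_k}\sim\frac{\Gamma(a)}aN^{-a}.
\end{align}

\textbf{Step 1:} From $\nu_\lambda\ge e^{-\lambda}\mu$, \eqref{eq:log} and \eqref{eq:A} we get
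$$\widetilde D(S)\ge\eps^a\mu\big([0,N^{1/10}-1]\big)\sum_{k>N}\frac1{k^2\pi_k}.$$
By \eqref{eq:sum} this is the required uniform lower bound.

\textbf{Step 2:} Fix $0<\delta\le\frac12$ and an integer $m>a$. Let $1+\lambda\le N^{1/10}$ and $\kappa:=1+\delta\lambda$. Since $\ell(z)-r_N(z/\kappa)$ is a polynomial of degree less than $N$,
$$e_N(\lambda)\le\int r_N(z/\kappa)^2\,\nu_\lambda(\mathrm dz).$$
Under $\nu_\lambda$ the variable $u=z/\kappa$ has the $\mu$-density $\kappa^ae^{-\lambda-\delta\lambda u}F_a(\lambda\kappa u)$. For $u\le N^{-1/2}$ this is at most $\kappa^ae^{-\lambda}F_a(N^{-3/10})$. By Lemma \ref{lem:nu}(i) and Lemma \ref{lem:tail}, the region $u>N^{-1/2}$ contributes at most
$$e^{1/\delta}\kappa^aN^{m/2}\int r_N^2u^m\diff\mu\le CN^{a/10-a-m/2}.$$
Taking expectations over $A$ with the help of \eqref{eq:A}, we arrive at
$$\Big(\frac N\eps\Big)^a\widetilde D(S)\le F_a(N^{-3/10})\,N^a\|r_N\|^2\int(1+\delta w)^a\mu(\mathrm dw)+CN^{a/5-m/2}.$$
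The right-hand side does not depend on $\alpha$ or $\Delta$. By \eqref{eq:sum} its upper limit is at most
$$(1-\delta)^{-a}\,\frac{\Gamma(a)}a\int(1+\delta w)^a\mu(\mathrm dw).$$
Letting $\delta\to0$ finishes the proof.
\end{proof}

Although the transition density is analytic in the interior of the state space, the loss decays only polynomially. The cause is the logarithmic singularity of the score at the origin. The decay is slowest for small $\vartheta$, when the process spends much time there.

\section{A lower bound for arbitrary eigenfunctions}
We now allow any $N$ eigenfunctions, with no restriction on the size of their indices. We need two classical results on Laguerre polynomials, both valid for $\vartheta>-\frac12$. The first is Watson's product formula \cite{Wa}, see also \cite{GM}:
\begin{multline}\label{eq:watson}
\phi_k(u)\phi_k(v)=c_\vartheta\int_0^\pi\phi_k\big(u+v+2\sqrt{uv}\cos t\big)\\
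\times e^{-\sqrt{uv}\cos t}\,F_{a-1/2}\Big(-\frac{uv\sin^2t}4\Big)\sin^{2\vartheta}t\diff t,
\end{multline}
where $1/c_\vartheta=\int_0^\pi\sin^{2\vartheta}t\diff t$. Thus $\phi_k(u)\phi_k(v)=\int\phi_k\diff\sigma_{u,v}$ for a signed measure $\sigma_{u,v}$ on $[0,(\sqrt u+\sqrt v)^2]$. This measure does not depend on $k$, and its total variation is locally bounded in $(u,v)$. The second result is the estimate
\begin{align}\label{eq:muck}
\pi_k\phi_k(u)^2\,\frac{u^{a-1}e^{-u}}{\Gamma(a)}\le\frac C{\sqrt{ku}},\qquad k\ge1,\quad 0<u\le2k,
\end{align}
for the orthonormal Laguerre functions, cf.\ \cite{Mu} and \cite[Lemma 1.5.3]{Th}.

\begin{theorem}\label{thm:lower}
For every $\vartheta>-\frac12$ there is $c>0$ such that for all $\alpha,\Delta>0$, all $N\ge1$ and all $S\subset\mathbb N$ with $1\le|S|\le N$,
$$D(S)\ge c\,\Big(N+\frac{N^2}{e^{2\alpha\Delta}-1}\Big)^{-(\vartheta+1)}.$$
\end{theorem}
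\begin{proof}[Proof:]
It suffices to treat $N\ge N_0(\vartheta)$. Indeed, the bound for $N_0$ implies the bound for smaller $N$ with $cN_0^{-2a}$ in place of $c$. We put
$$S':=S\cup\{1,\dots,N\},\qquad b:=\min(\tau,N),\qquad K:=N^2/b=\max(N,N^2/\tau).$$
We will construct a function $\Psi$ supported in $[0,8b]$ which is orthogonal to $\cE_{S'}$ and has a large inner product with $\ell$.

\textbf{Step 1:} The operator $Hf:=-uf''-(a-u)f'$ is symmetric with respect to $\mu$ and satisfies $H\phi_k=k\phi_k$. Let $\omega^2$ be the Lebesgue density of $\mu$. Then $H(f/\omega)=(\widetilde Hf)/\omega$, where in the variable $y=u/b$
$$\widetilde H=\frac1b\Big(-y\,\partial_y^2-\partial_y+\frac{(a-1)^2}{4y}\Big)+\frac{by}4-\frac a2 .$$
Since $Kb=N^2$ and $b\le N\le K$, the operator $K^{-1}\widetilde H$ is a polynomial of degree two in $N^{-1}\partial_y$. Its coefficients and each of their derivatives are bounded on $1\le y\le2$, uniformly in $N$ and $b$.

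Fix a nonzero $\zeta\in C_c^\infty((0,1))$ and let $\mathcal B$ be the span of the functions
$$u\mapsto\zeta\big(4N(u/b-1)-i\big)/\omega(u),\qquad i=0,\dots,4N-1 .$$
Their supports are disjoint and lie in $[b,2b]$. By the form of $\widetilde H$, each of them satisfies
\begin{align}\label{eq:bern}
\|H^jf\|\le CK^j\|f\|,\qquad j\in\mathbb N .
\end{align}
As $H$ does not enlarge supports, \eqref{eq:bern} holds for all $f\in\mathcal B$. We have $\dim\mathcal B=4N$ and $\dim\cE_{S'}\le2N+1\le3N$. Hence there are orthonormal $f_1,\dots,f_N\in\mathcal B$ which are orthogonal to $\cE_{S'}$.

\textbf{Step 2:} We define
$$p_k:=\pi_k\sum_{i=1}^N\langle f_i,\phi_k\rangle^2\ge0 .$$
Then $p_k=0$ for $k\in S'\cup\{0\}$. Parseval's identity and \eqref{eq:bern} give
\begin{align}\label{eq:pmom}
\sum_kp_k=N,\qquad\sum_k(k/K)^jp_k\le CN .
\end{align}
For $k>N$ we have $2b\le2k$, so Bessel's inequality and \eqref{eq:muck} yield
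\begin{align}\label{eq:pk}
p_k\le\pi_k\int_b^{2b}\phi_k^2\diff\mu\le C\sqrt{\frac bk}=\frac{CN}{\sqrt{kK}}.
\end{align}
In particular $\sum_{k\le\eta K}p_k\le CN\sqrt\eta$ for every $\eta>0$. So there is $\eta=\eta(\vartheta)>0$ with
\begin{align}\label{eq:half}
\sum_{k>\eta K}p_k\ge N/2 .
\end{align}

\textbf{Step 3:} Let $m:=\lceil a\rceil$ and
$$\Psi:=\sum_k(k/K)^mp_k\,\phi_k .$$
By \eqref{eq:pk} and \eqref{eq:pmom},
\begin{align}\label{eq:norm}
\|\Psi\|^2=\sum_k\Big(\frac kK\Big)^{2m}\frac{p_k^2}{\pi_k}\le CNK^{-a}\sum_k\Big(\frac kK\Big)^{2m+\frac12-a}p_k\le CN^2K^{-a},
\end{align}
because the last exponent lies between $0$ and $2m$. The function $\Psi$ is orthogonal to $\cE_{S'}$. By \eqref{eq:log} and \eqref{eq:half},
\begin{align}\label{eq:corr}
\langle\Psi,\ell\rangle=\sum_{k\ge1}\Big(\frac kK\Big)^m\frac{p_k}{k\pi_k}\ge cK^{-a}\sum_{k\ge1}\Big(\frac kK\Big)^{m-a}p_k\ge cNK^{-a}.
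\end{align}

To find the support of $\Psi$ we consider the finite signed measure
$$\sigma:=K^{-m}\sum_{i=1}^N\iint f_i(u)\,(H^mf_i)(v)\,\sigma_{u,v}\ \mu(\mathrm du)\mu(\mathrm dv),$$
which is concentrated on $[0,8b]$. By \eqref{eq:watson}, for every $k\ge0$,
$$\int\phi_k\diff\sigma=(k/K)^m\sum_{i=1}^N\langle f_i,\phi_k\rangle^2=\langle\Psi,\phi_k\rangle .$$
So all moments of $\Psi\mu-\sigma$ vanish. As $\Psi\in L^2(\mu)$, the total variation of this measure integrates $e^{u/4}$. Its Fourier transform is therefore analytic in a strip and vanishes identically. Hence $\Psi=0$ almost everywhere outside $[0,8b]$.

\textbf{Step 4:} For every $P\in\cE_{S'}$, the Cauchy--Schwarz inequality together with \eqref{eq:norm} and \eqref{eq:corr} gives
$$\int_0^{8b}(\ell-P)^2\diff\mu\ge\frac{\langle\Psi,\ell-P\rangle^2}{\|\Psi\|^2}\ge cK^{-a}.$$
For $u\le8b\le8\tau$ we have $q(V,u)\ge\eps^{-a}e^{-\Lambda-8}$ by \eqref{eq:q}. Therefore
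\begin{align}\label{eq:pointwise}
d_{S'}(\ell(U))^2\ge c\,\eps^{-a}e^{-\Lambda}K^{-a}.
\end{align}
By \eqref{eq:A} this implies $\widetilde D(S')\ge cK^{-a}$ for large $N$. Since $K\le N+N^2/\tau$, Lemma \ref{lem:red} yields $D(S)\ge D(S')\ge c(N+N^2/\tau)^{-a}$ for large $N$.
\end{proof}

The estimate \eqref{eq:pointwise} and the bounds \eqref{eq:taylor} and \eqref{eq:smooth} hold for each value of $V$ separately. So the theorem remains true if the $N$ eigenfunctions are selected anew for each transition, as a measurable function of the preceding observation.

\begin{corollary}\label{cor:hf}
Let $-\frac12<\vartheta<0$. There is $c=c(\vartheta)>0$ such that for all $\alpha,\Delta>0$ and all finite nonempty $S\subset\mathbb N$,
$$J(S)/\cI\le1-c\,|S|^{-2(\vartheta+1)}.$$
\end{corollary}
\begin{proof}[Proof:]
Since $s_\lambda$ is centred under $\nu_\lambda$, \eqref{eq:taylor} with $m=1$ gives $\cI\le C\,\mean(1+\Lambda)^{-1}$. As $a<1$, \eqref{eq:W} yields $\cI\le C\eps^a$. On the other hand, Theorem \ref{thm:lower} gives $D(S)\ge c\,\eps^a|S|^{-2a}$.
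\end{proof}

Hence, when the process hits zero, a bounded number of eigenfunctions cannot become efficient as $\Delta\to0$, even if their indices are adapted to $\Delta$.

\section{Estimator based on a sparse set of eigenfunctions}
For fixed $\Delta$ the exponent of $N$ in Theorem \ref{thm:lower} is twice that in Theorem \ref{thm:first}. We show that the lower bound is the correct one. Under the transition law, eigenfunctions with nearby large indices are almost linearly dependent, so most of them can be recovered by interpolation in the index. We use the set
\begin{align}\label{eq:SN}
S_N:=\{1,\dots,N\}\cup\Big\{\Big\lceil\frac{j^3}{N(e^{2\alpha\Delta}-1)}\Big\rceil:\ j=1,\dots,N\Big\},
\end{align}
which has at most $2N$ elements.

\begin{theorem}\label{thm:upper}
For every $\vartheta>-\frac12$ there are $C$ and $N_0$ such that for all $\alpha,\Delta>0$ and all $N\ge N_0$,
$$D(S_N)\le C\,\Big(N+\frac{N^2}{e^{2\alpha\Delta}-1}\Big)^{-(\vartheta+1)}.$$
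\end{theorem}
\begin{proof}[Proof:]
If $\tau\ge N$, the claim follows from Theorem \ref{thm:first}. So let $\tau<N$ and $K:=N^2/\tau>N$. By Lemma \ref{lem:red} it suffices to prove $\widetilde D(S_N)\le CK^{-a}$.

We fix an integer $m>6a$. For the integers $i\ge0$ with $2^i\le N^{1/10}$ we put
$$A_i:=A\cap\{2^i\le1+W<2^{i+1}\},\qquad K_i:=2^{-6i}K/8 .$$
The $A_i$ partition $A$. For large $N$ we have $K_i\ge N^{2/5}/8\ge1$ and $\tau K_i\ge N^{7/5}/8\ge1$. On $A_i$ we cut off the series \eqref{eq:log} at $K_i$, with $\delta=\frac12$:
\begin{align}\label{eq:split}
\ell=\sum_{1\le k<K_i}c_k\phi_k+r_{K_i},\qquad0\le c_k\le1/k .
\end{align}

\textbf{Step 1:} We begin with the terms $k\le1/\eps$ in \eqref{eq:split}. By \eqref{eq:phi}, the coefficient of $u^n$, $n\ge1$, in their sum is at most $\eps^{-n}/(n!\,(a)_n)$ in absolute value. The monomials with $n\le N$ belong to $\cE_{S_N}$. Let $\eta_i$ be the sum of the remaining ones.

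Put $\kappa:=1+\Lambda$. Lemma \ref{lem:nu}(i) gives $\mean(U^{2n}\,|\,V)\le e\,\kappa^a(\eps\kappa)^{2n}(a)_{2n}$. Moreover $(a)_{2n}\le4^n(a)_n^2$, because $(a+2j)(a+2j+1)\le4(a+j)^2$ for $a\ge\frac12$ and $j\ge0$. On $A$ we obtain for large $N$
$$\mean\big(\eta_i(U)^2\,|\,V\big)^{1/2}\le CN^{a/20}\sum_{n>N}\frac{(2N^{1/10})^n}{n!}\le2^{-N}.$$
By \eqref{eq:A} and $\eps\le\tau$,
\begin{align}\label{eq:low}
\sum_i\mean\big(\eta_i(U)^2\mathbf 1_{A_i}\big)\le C4^{-N}\eps^aN^{a/10}\le CK^{-a}.
\end{align}

\textbf{Step 2:} Next we interpolate a single $\phi_k$ with $1/\eps<k<K_i$ and $k\notin S_N$. Let
$$t_j:=\frac{j^3}{N\tau}=K\Big(\frac jN\Big)^3,\qquad h(k):=(N\tau)^{-1/3}k^{2/3}.$$
Since $t_1<k<K/8$, we have $h(k)\le k$, and there is $1\le j\le N/2$ with $t_j\le k<t_{j+1}$. Then $j^2\le N\tau\,h(k)\le4j^2$. Consequently the $m$ increasing gaps between $t_j,\dots,t_{j+m}$ lie between $ch(k)$ and $Ch(k)$, with constants depending only on $m$. As $k\ne\lceil t_j\rceil$, we have $t_j\le k-1$. So all these gaps exceed $1$, and $h(k)\ge c$.

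For $N\ge2m$ the nodes $k_n:=\lceil t_{j+n}\rceil$, $n=1,\dots,m$, belong to $S_N$. The difference of two consecutive nodes is at least the integer part of the corresponding gap. Hence
$$k<k_1<\dots<k_m\le k+Ch(k),\qquad k_{n+1}-k_n\ge ch(k).$$
The Lagrange weights $w_n:=\prod_{n'\ne n}(k-k_{n'})/(k_n-k_{n'})$ are therefore bounded by $C$. For integers $k'\ge k$, Newton's formula reads
$$\phi_{k'}=\sum_{n=0}^{m-1}\binom{k'-k}n\nabla^n\phi_k+\sum_{l=k}^{k'-m}\binom{k'-l-1}{m-1}\nabla^m\phi_l .$$
The first sum is a polynomial in $k'$ of degree less than $m$, with value $\phi_k$ at $k'=k$. The Lagrange weights reproduce this value, so
\begin{align}\label{eq:interp}
\phi_k-\sum_{n=1}^mw_n\phi_{k_n}=\sum_{k\le l\le k+Ch(k)}\gamma_{k,l}\nabla^m\phi_l,\qquad|\gamma_{k,l}|\le Ch(k)^{m-1}.
\end{align}

\textbf{Step 3:} We multiply \eqref{eq:interp} by $c_k$ and sum over the indices $k$ of Step 2. Together with \eqref{eq:split} and Step 1 this gives
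\begin{align}\label{eq:decomp}
\ell-\eta_i-\xi_i-r_{K_i}\in\cE_{S_N},\qquad\xi_i:=\sum_{1\le l\le CK_i}\gamma_l\nabla^m\phi_l,
\end{align}
where $\gamma_l:=\sum_kc_k\gamma_{k,l}$. If $k$ contributes to $\gamma_l$, then $k\le l\le Ck$, $l-k\le Ch(l)$ and $h(l)\ge c$. So at most $Ch(l)$ indices contribute, and $|\gamma_l|\le Ch(l)^m/l$. Now \eqref{eq:minus} and $m>3a$ yield
\begin{align}\label{eq:xi}
\begin{split}
\int\xi_i^2\Big(\frac\tau u\Big)^m\diff\mu&\le C\tau^m(N\tau)^{-2m/3}\sum_{1\le l\le CK_i}l^{m/3-a-1}\\
&\le C\Big(\frac{K_i}K\Big)^{m/3}K_i^{-a}\le C2^{-2im}K_i^{-a}.
\end{split}
\end{align}
By Lemma \ref{lem:tail} and $\tau K_i\ge1$ we also have
\begin{align}\label{eq:r}
\int r_{K_i}^2\Big(1+\frac u\tau\Big)^m\diff\mu\le CK_i^{-a}.
\end{align}

\textbf{Step 4:} Finally we reverse time. Given $U$, the variable $W$ has law $\nu_{U/\tau}$. Markov's inequality and Lemma \ref{lem:nu}(ii) give the two bounds
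$$\prob(A_i\,|\,U)\le C2^{im}\Big(\frac\tau U\Big)^m,\qquad\prob(A_i\,|\,U)\le C2^{-im}\Big(1+\frac U\tau\Big)^m .$$
We combine the first with \eqref{eq:xi} and the second with \eqref{eq:r} to obtain
$$\mean\Big(\big(\xi_i(U)^2+r_{K_i}(U)^2\big)\mathbf 1_{A_i}\Big)\le C2^{-im}K_i^{-a}\le C2^{-i(m-6a)}K^{-a}.$$
This is summable in $i$. In view of \eqref{eq:decomp} and \eqref{eq:low}, we conclude that $\widetilde D(S_N)\le CK^{-a}$.
\end{proof}

Theorem \ref{thm:lower} and Theorem \ref{thm:upper}, applied to $S_{\lfloor N/2\rfloor}$, prove \eqref{eq:intro2}. For fixed $\vartheta$, $\alpha$ and $\Delta$, suppose we want an asymptotic variance of at most $(1+\eta)/\cI$. As $\eta\to0$, the smallest number of eigenfunctions which achieves this has the exact order $\eta^{-1/(2\vartheta+2)}$. Taking the eigenfunctions consecutively requires the order $\eta^{-1/(\vartheta+1)}$, which is the square of that number.

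Compared with the first $N$ eigenfunctions, the best choice reduces the loss by a factor of order $(1+Ne^{-2\alpha\Delta})^{\vartheta+1}$. So the gain sets in when $N$ exceeds $e^{2\alpha\Delta}$, and it does not appear in the limit $\alpha\Delta\to\infty$ with fixed $N$ studied in \cite{HW}. By \eqref{eq:const} it also requires state dependent weights. In the proof these enter through the cutoff $K_i$, which discards the high eigenfunctions when the preceding observation is far from the origin.

All our statements concern the asymptotic variance as $n\to\infty$ for a given set $S$ and a given spacing $\Delta$. We have not determined the best constants in \eqref{eq:intro2}, nor how fast $N$ may grow with $n$.

\end{document}
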